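# Simple Topology Forces Approximate Linear Separability for Nearest Neighbor Rules on Random High-Dimensional Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological methods for label noise rest on the belief that corrupted labels complicate the topology of the classes. We determine what this principle enforces for the nearest neighbor classifier, when labels are binary and features have a bounded density on a high-dimensional sphere. Take $n$ samples in dimension $d$, with $d^{1+\gamma}\le n\le\exp(d^{1/5})$. Linearly separable labels give a contractible decision region. We prove that every label distribution at a fixed distance from linear separability gives total Betti number at least $(c\log n)^{d/2}$ with high probability. For uniform features this is the largest possible value, up to the constant $c$. None of this homology occurs below degree $cd/\log n$. On random mini-batches from a data set of size at least $n^4$, the lower bound holds simultaneously for all labelings that are far from separable. As a consequence, the largest subset with topologically trivial mini-batches is, up to a vanishing fraction, the set fitted by a nearly optimal halfspace. If the clean labels are linear, this subset is pure and abundant under any instance-dependent noise bounded away from $1/2$.

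## 1 Introduction

Wu et al. [1] proposed to remove label noise using the topology of data in a latent space. Their method, TopoFilter, keeps the largest connected component of each class in a neighborhood graph and then trims it by a local vote. They prove that the selected data are *pure* and *abundant*, for large samples in fixed dimension. They close by suggesting that connected components be replaced with a topological loss built from homology, in the spirit of [2].

This suggestion raises a basic question. Is topological simplicity, with no vote and no smoothness penalty, enough to reject wrong labels? There are two reasons for doubt. An unrestricted classifier can memorize any labels with trivial topology, by reaching each mislabeled point through a thin tube. Also, homology is usually studied with samples dense enough to cover the space, which is impossible in a latent space of hundreds of dimensions.

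We study the question for the nearest neighbor rule, whose decision regions are determined by the labeled data alone. The features have a bounded density on the unit sphere of $\mathbb R^d$, the dimension grows, and the sample size may be only slightly superlinear in $d$. The conditional law of the label is arbitrary. In this setting we obtain three conclusions.

1. **Dichotomy.** The decision region is contractible for linearly separable labels. It has superexponentially many holes as soon as every halfspace errs on a fixed fraction of the distribution.
2. **High order is necessary.** Components, loops, and all other homology below degree $cd/\log n$ are trivial for every labeling, including pure noise.
3. **A purely topological filter works for linear classes.** Requiring trivial homology on mini-batches selects almost exactly the clean data, from polynomially many samples, when the clean labels are linear in the features. For nonlinear labels it discards as much data as the best halfspace misclassifies, even without noise.

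So in this regime topology can reject noise, but it is no more flexible than a linear classifier.

**Related works.** Topological regularizers and losses were proposed in [2, 3, 4], and the homology of decision regions was used as a complexity measure in [5, 6]. Hacquard et al. [7] showed that bounding total persistence does not by itself control the capacity of a general function class. Betti numbers of random geometric complexes have been studied extensively in fixed dimension [8, 9]. In growing dimension, Donoho and Tanner [10] established the neighborliness of random polytopes, and Bonnet and O'Reilly [11] counted their facets. Our vanishing statement and our upper bound follow quickly from results of this kind. The new content is the lower bound, for arbitrary labels, and its uniform version. That linking obstructs linear separation is classical; see [12] for a recent use in deep learning. We prove a quantitative converse for random samples.

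The proof borrows two techniques. One is the spread method [13, 14], in the minimal-fragment form of Park and Pham [15], with a size-dependent spread condition in the spirit of Spiro [16]. The other is the pinning argument from information theory [17, 18].

## 2 Method

Let $S$ be the unit sphere of $\mathbb R^d$. Consider distinct points $x_i\in S$ with labels $y_i\in\{+1,-1,0\}$, where label $0$ means that the point is discarded. The nearest neighbor rule has positive decision region
$$D_+=\Big\{w\in S:\ \max_{y_i=+1}\langle w,x_i\rangle\ge\max_{y_i=-1}\langle w,x_i\rangle\Big\}.$$
Its *topological complexity* is the total reduced Betti number
$$\beta=\sum_{j\ge0}\dim\widetilde H_j(D_+;\mathbb F_2).$$
If one of the two classes is absent, we regard all these groups as zero.

The filter asks only that this complexity usually vanish on a mini-batch.

> **Algorithm 1 (Homology filter).**
> **Input:** noisy data $(x_i,y_i)_{i\le N}$ with $y_i=\pm1$, and a batch size $n$.
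> 1. Call $\mathcal C\subseteq[N]$ *simple* if, for a uniformly random $n$-subset $I\subseteq[N]$, the data indexed by $\mathcal C\cap I$ have $\beta=0$ with probability at least $1/2$.
> 2. **Output** a simple set of maximum size.

We study this rule as an estimator and make no claim of computational efficiency.

### 2.1 Theoretical Guarantee of the Algorithm

**Notations.** Let $\mu$ be the uniform probability measure on $S$. All limits are taken as $d\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the distributions and sample sizes that the statement allows.

**Definition 1 (Distance to separability).** For a law $P$ on $S\times\{+1,-1,0\}$, let
$$\operatorname{opt}(P)=\inf_{h\text{ affine}}P\big(Y\ne0,\ Yh(X)\le0\big).$$
For a finite labeled data set, $\operatorname{opt}$ refers to its empirical law.

**Assumptions.** Fix $\Lambda\ge1$ and $\gamma>0$.

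**A1:** The features are i.i.d., with density at most $\Lambda$ with respect to $\mu$.

**A2:** $d^{1+\gamma}\le n\le\exp(d^{1/5})$.

A linearly separable data set always has $\beta=0$ (Lemma 1). Our main theorem describes the other side.

**Theorem 1 (Dichotomy).** *For every $\varepsilon>0$ there is $c=c(\varepsilon,\Lambda,\gamma)>0$ with the following property. Draw $n$ independent samples from a law $P$ on $S\times\{+1,-1,0\}$, and assume A1 and A2. Then w.h.p.:*

1. *If $\operatorname{opt}(P)\ge\varepsilon$, then $\beta\ge(c\log n)^{d/2}$.*
2. *For every labeling of the features, $\widetilde H_j(D_+;\mathbb F_2)=0$ for all $j\le cd/\log n$.*
3. *If the features are uniform, every labeling has $\beta\le(60\log n)^{d/2}$.*

Part 1 applies, for example, to any clean labeling whose labels are flipped with probabilities in $[\varepsilon,1-\varepsilon]$. It also applies to any noiseless labeling that is $\varepsilon$-far from all halfspaces.

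**Sketch of Proof.** The region $D_+$ is homotopy equivalent to the subcomplex spanned by the positive points in the boundary of the convex hull of the data. Suppose a positive simplex and a negative simplex cross inside the hull while their boundaries lie on its surface. Then the two boundaries are linked, and no labeling of the other points can remove the resulting hole.

We build such links inside thin random slices of the sphere. A second moment computation shows that non-separability survives slicing. A prescribed link is very unlikely to occur, since it needs $d+2$ points in exponentially thin regions and an otherwise empty cap. However, the possible links are well spread, and this forces many of them to occur. Appendix A gives the details.

A filter chooses its subset after seeing the features, so it needs a uniform statement.

**Theorem 2 (Uniformity).** *For every $\varepsilon>0$ there is $c=c(\varepsilon,\Lambda,\gamma)>0$ such that the following holds for each fixed $\delta>0$. Draw $N\ge n^4$ features, and assume A1 and A2. Then w.h.p., for every labeling $y\in\{+1,-1,0\}^N$ with $\operatorname{opt}\ge\varepsilon$, at least a $1-\delta$ fraction of the batches of size $n$ have $\beta\ge(c\log n)^{d/2}$.*

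For an affine function $h$, write $G_h=\{i:y_ih(x_i)>0\}$.

**Theorem 3 (Purity and Abundancy).** *Fix $\varepsilon>0$ and $\tau<1/2$. Draw $N\ge n^4$ independent samples from a law $P$ on $S\times\{\pm1\}$, and assume A1 and A2. W.h.p., every output $\mathcal C$ of Algorithm 1 satisfies the following.*

1. *There is an affine $h$ with $P(Yh(X)\le0)\le\operatorname{opt}(P)+\varepsilon$ and $|\mathcal C\,\triangle\,G_h|\le\varepsilon N$.*
2. *Suppose the clean label is the sign of a nonzero affine function, and it is flipped with a probability that may depend on $x$ but is at most $\tau$. Then $\mathcal C$ contains at most $\varepsilon N$ corrupted samples and misses at most $\varepsilon N$ clean samples.*

**Remark on choosing the degrees.** Suppose Algorithm 1 tested homology only in degrees up to $cd/\log n$. By Theorem 1(2) and Markov's inequality, the whole data set would pass w.h.p., and nothing would be filtered. This concerns the decision region itself. The sparse neighborhood graph used in [1] is a different object.

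## 3 Conclusion

For features of bounded density on a high-dimensional sphere, simple topology of the nearest neighbor rule amounts to approximate linear separability. This gives a topological filter with polynomial sample complexity for linear classes. It also shows that such a filter cannot distinguish a curved class boundary from noise.

The results are asymptotic, and we have not optimized the constants or the range in A2. Assumption A1 excludes representations concentrated near a low-dimensional set. We leave open whether Theorem 2 holds without mini-batches, that is, with $N=n$.

## A Proof of the Dichotomy

### A.1 Separable data and links

**Lemma 1 (Separability).** *A strictly linearly separable data set has $\beta=0$.*

*Proof.* Assume both classes are present. Take a unit vector $e$ with $\langle e,x_i\rangle>\langle e,x_j\rangle$ whenever $y_i=+1$ and $y_j=-1$. The function $\max_{+}\langle w,x_i\rangle-\max_-\langle w,x_j\rangle$ is positively homogeneous in $w$. It increases in direction $e$ and is negative at $-e$. Hence $D_+$ contracts to $e$ along great circles. ∎

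From now on, point sets are in general position: any $d+1$ points are affinely independent. This holds almost surely. If there are at least $d+1$ retained points, their convex hull is a simplicial polytope. The spherical Voronoi cells are the traces on $S$ of the normal cones of its vertices. A family of cells intersects exactly when the corresponding vertices form a face, and the intersection is then contractible. By the nerve theorem, $D_+$ is homotopy equivalent to the boundary subcomplex $\mathcal K_+$ induced by the positive vertices.

**Definition 2 (Link).** A *link* in a labeled set $\mathcal X\subset S$ is a set $\sigma^+$ of positive points together with a set $\sigma^-$ of negative points such that:

- $|\sigma^+|+|\sigma^-|=d+2$;
- the relative interiors of $\operatorname{conv}\sigma^+$ and $\operatorname{conv}\sigma^-$ meet;
- every proper subset of $\sigma^+$ or of $\sigma^-$ spans a face of $\operatorname{conv}\mathcal X$.

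Here $\operatorname{conv}\mathcal X$ includes the points labeled $0$. Two links are *independent* if the positive simplex of each is disjoint from the negative simplex of the other.

**Lemma 2 (Linking).** *Suppose $\mathcal X$ has $M$ pairwise independent links. Then $\beta\ge M$, even after the points outside these links are deleted or relabeled arbitrarily.*

*Proof.* The links survive these changes. Each $\partial\sigma_a^+$ is a reduced cycle in $\mathcal K_+$, and each $\partial\sigma_b^-$ is a reduced cycle in the boundary sphere of the hull, disjoint from $\mathcal K_+$. When $|\sigma_a^+|=|\sigma_b^+|$, their dimensions add up to $d-2$. Their linking number modulo 2 then equals the intersection number of $\operatorname{conv}\sigma_a^+$ and $\operatorname{conv}\sigma_b^-$ inside the hull.

This number is $0$ for $a\ne b$. It is $1$ for $a=b$, because the two simplices cross transversally at one point. Linking with $\partial\sigma_b^-$ is a linear functional on the homology of $\mathcal K_+$ in the matching degree. So the classes $[\partial\sigma_a^+]$ are linearly independent in each degree. ∎

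The core of the paper is the following statement about Poisson samples with balanced classes.

**Proposition 3 (Many links).** *Fix $\varepsilon,\gamma>0$. Let $P_0$ be a law on $S\times\{+1,-1,0\}$ with feature marginal $\mu$, and put $f_\pm(x)=P_0(Y=\pm1\mid X=x)$. Suppose*
$$\bar f:=\int f_+\,d\mu=\int f_-\,d\mu\ge\varepsilon,\qquad \int xf_+\,d\mu=\int xf_-\,d\mu. \tag{1}$$
*If $d^{1+\gamma}\le n\le\exp(2d^{1/5})$, then w.h.p. a Poisson process of intensity $nP_0$ has at least $(c\log n)^{d/2}$ pairwise independent links, where $c=c(\varepsilon,\gamma)>0$.*

Sections A.2–A.5 prove this. We will choose constants $L,K,\alpha,c_0$, in that order, depending only on $\varepsilon$ and $\gamma$. Until $\alpha$ is chosen, the letters $C,c$ denote positive constants that depend on $\varepsilon,\gamma$ but not on $\alpha$. The dimension is always sufficiently large. Set
$$\kappa=e^{-Kd},\qquad s=\kappa^3,\qquad\eta=s^3,$$
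and define $t$ by $n\bar\Phi(t)=\alpha d$, where $\bar\Phi$ is the standard normal tail. Then $t^2=(2+o(1))\log(n/d)$, so
$$c\log n\le t^2\le5d^{1/5}. \tag{2}$$

### A.2 Constructing a link

Let $u,v\in\mathbb R^d$ be linearly independent, with $|u|,|v|\le d$. Let $E=\{u,v\}^\perp$, and let $\Pi$ be the orthogonal projection onto $E$. We use the coordinates
$$a(x)=\langle v,x\rangle,\qquad b(x)=t-\langle u,x\rangle,\qquad z(x)=\sqrt d\,\Pi x,$$
and write $\hat z=(1,z)\in\mathbb R\times E\cong\mathbb R^{d-1}$. There are four types of points.

| Type | Center in the $(a,b)$-plane | Label |
|---|---|---|
| 1 | $(s,0)$ | $+1$ |
| 2 | $(-s,0)$ | $-1$ |
| 3 | $(-1,s)$ | $+1$ |
| 4 | $(1,s)$ | $-1$ |

**Lemma 4 (Construction).** *Let $\rho\subseteq\mathcal X$ consist of $d$ base points of types 1 and 2, a point $p_+$ of type 3, and a point $p_-$ of type 4. Suppose each has the label of its type, and coordinates $a,b$ within $2\eta$ of its center. Assume also:*

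1. *any $d-1$ of the vectors $\hat z(x)$, $x\in\rho$, form a matrix with least singular value at least $\kappa/2$;*
2. *the base points satisfy $\sum_i\lambda_i\hat z(x_i)=0$ with all $y_i\lambda_i>0$;*
3. *$b(x)>1/d$ for every $x\in\mathcal X\setminus\rho$.*

*Then the positive and negative parts of $\rho$ form a link. Two such links, possibly built from different pairs $(u,v)$, are independent if they share at most $d-1$ points.*

*Proof.* We write $\tilde O$ for bounds up to a polynomial factor in $d$. Normalize $\|\lambda\|_1=1$. Since $\sum_i\lambda_i=0$, each sign carries mass $1/2$. Since $|\hat z|\le\sqrt{d+1}$, assumption 1 gives $|\lambda_i|\ge\kappa/(8d)$ for all $i$.

*The simplices cross.* Write $\hat z(p_\pm)=\sum_iw_i^\pm\hat z(x_i)$ over the base points, with $\|w^\pm\|_1=\tilde O(1/\kappa)$. Let $e_\pm\in\mathbb R^\rho$ be the coordinate vectors of $p_\pm$. Every vector
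$$\lambda^*=\lambda+c_+(e_+-w^+)-c_-(e_--w^-)$$
annihilates $\hat z$. Applied to the pair of coordinates $(a,b/s)$, the vector $\lambda$ gives $(s,0)+O(s^2)$, and $e_\pm-w^\pm$ gives $(\mp1,1)+\tilde O(\kappa^2)$. So there are $c_\pm=(1+o(1))s/2$ for which $\lambda^*$ also annihilates $a$ and $b$.

Then $\lambda^*$ is an affine dependency of $\rho$. On the base it differs from $\lambda$ by $\tilde O(\kappa^2)$. Its signs are therefore exactly the labels, and the two relative interiors meet.

*Their boundaries consist of faces.* Fix $x_*\in\sigma^+$; the negative case is symmetric. Prescribe values $\psi$ on $\rho$ as follows: $0$ on $\sigma^+\setminus\{x_*\}$, $1$ at $p_-$, and $s$ at the negative base points. Define $\psi(x_*)$ by the equation $\sum_{x\in\rho}\lambda^*_x\psi(x)=0$. Then
$$\lambda^*_{x_*}\psi(x_*)=(1+o(1))s.$$
Thus $\psi(x_*)>0$. This value is $\tilde O(\kappa^2)$ if $x_*$ is a base point, and $2+o(1)$ if $x_*=p_+$.

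By general position, $\lambda^*$ is the only affine dependency of $\rho$ up to scale. So the prescribed values extend to an affine function
$$\psi=\theta_1a+\theta_2\,b/s+\langle g,\hat z\rangle.$$
Evaluating on the base and using assumption 1 gives $|g|=\tilde O(\kappa)(1+|\theta|)$. Evaluating at $p_\pm$ then gives
$$\mp\theta_1+\theta_2=\psi(p_\pm)+\tilde O(\kappa)(1+|\theta|).$$
Hence $\theta_2\ge1/3$ and $|\theta|\le3$. By assumption 3, every point of $\mathcal X\setminus\rho$ has $\psi\ge1/(3ds)-3d-1>0$. So $\psi$ exposes $\sigma^+\setminus\{x_*\}$ as a face.

*Independence.* Suppose a point lies in the positive simplex of $\rho$ and in the negative simplex of $\rho'$. It has $b\le2s$. Points of $\rho$ have $b\ge-2\eta$, and all other points have $b>1/d$. So its convex representation over $\rho'$ puts weight $O(ds)$ outside $\rho$. Symmetrically, its representation over $\rho$ puts weight $O(ds)$ outside $\rho'$.

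The two representations have disjoint supports, because their labels differ. Subtract them and keep only the terms in $\rho\cap\rho'$. This gives a combination of at most $d-1$ vectors $\hat z$ whose coefficients have $\ell_1$-norm at least $1$ and whose length is $\tilde O(\kappa^3)$. This contradicts assumption 1. ∎

### A.3 Non-separability survives slicing

Now let $u,v$ be independent $N(0,I_d)$ vectors. Let $Q_k\subseteq S$ be the set where $a$ and $b$ are within $\eta$ of the center of type $k$. The probability $q_k=\Pr_{u,v}(x\in Q_k)$ does not depend on $x\in S$. The normal density satisfies $\phi(t)\ge t\bar\Phi(t)$, so
$$nq_k\ge c\,\eta^2n\phi(t)\ge c\,\alpha dt\,\eta^2. \tag{3}$$
Let $P_k$ be the law of $X$ under $P_0$, given that $X\in Q_k$ and that $Y$ is the label of type $k$.

**Lemma 5 (Slicing).** *W.h.p. the pair $(u,v)$ is good, meaning that:*

- *$|u|^2,|v|^2=(1+o(1))d$ and $\langle u,v\rangle=o(d)$;*
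- *each conditioning event above has $P_0$-mass at least $\varepsilon q_k/2$, and $P_k\le(2/\varepsilon)\,\mu(\cdot\mid Q_k)$;*
- *$|\mathbb E_{P_1}z-\mathbb E_{P_2}z|=o(1)$.*

*Proof.* The first item is standard. Fix $k$. For a scalar or vector function $F$, put $TF=q_k^{-1}\int_{Q_k}F\,d\mu$. With $r=\langle x,x'\rangle$,
$$\mathbb E\Big|TF-\int F\,d\mu\Big|^2=\iint\langle F(x),F(x')\rangle\,(H(r)-1)\,d\mu\,d\mu, \tag{4}$$
where $H(r)=\Pr(x,x'\in Q_k)/q_k^2$. The function $H$ is a fixed average of the Gaussian density ratios
$$\frac1{1-r^2}\exp\left(\frac{2r\langle\xi,\xi'\rangle-r^2(|\xi|^2+|\xi'|^2)}{2(1-r^2)}\right)$$
over points $\xi,\xi'\in\mathbb R^2$ with $|\xi|^2,|\xi'|^2\le2t^2$. For $|r|\le t^{-2}$ we therefore have
$$H(r)=1+H'(0)r+O(t^4r^2),\qquad|H'(0)|\le2t^2.$$
For all $r$ we have $H(r)\le e^{t^2}/(1-r^2)$. The variable $r$ has density $O(\sqrt d)(1-r^2)^{(d-3)/2}$. By (2), the range $|r|>t^{-2}$ contributes $o(1)$ to (4) whenever $|F|\le\sqrt d$. The same is true of the contribution of the term $H'(0)r$ on that range.

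For $F\in\{1,f_+,f_-\}$, the quantity (4) is $O(t^2/\sqrt d)+o(1)=o(1)$. This proves the second item.

Next take $F(x)=\sqrt d\,g(x)x$ with $g=f_\pm-\bar f$. Then (4) equals
$$dH'(0)\iint g(x)g(x')r^2\,d\mu\,d\mu+O(dt^4\,\mathbb E|r|^3)+o(1).$$
The double integral is $\|\int g\,xx^{\mathsf T}d\mu\|_F^2$, and the matrix inside has trace zero. Every symmetric traceless $B$ with $\|B\|_F=1$ satisfies $\int(x^{\mathsf T}Bx)^2d\mu=2/(d(d+2))$. By Cauchy–Schwarz, the double integral is at most $2/d^2$. So (4) is $O(t^2/d+t^4/\sqrt d)+o(1)=o(1)$.

Finally, $\int_{Q_k}z\,d\mu=0$ by symmetry. Hence w.h.p.
$$q_k^{-1}\int_{Q_k}f_\pm z\,d\mu=\Pi\Big(\sqrt d\int xf_\pm\,d\mu\Big)+o(1).$$
The vector in parentheses has norm at most $1$, and by (1) it is the same for both signs. Dividing by $Tf_\pm=\bar f+o(1)$ proves the third item. ∎

Given a good pair, draw independent *candidates*: $Ld$ from each of $P_1,P_2$, and one from each of $P_3,P_4$. Let $m=2Ld+2$ be their number.

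**Lemma 6 (Candidates).** *For suitable constants $L\in\mathbb N$ and $K$, the following hold w.h.p.*

1. *The vectors $\hat z$ of any $d-1$ candidates have least singular value at least $\kappa$.*
2. *Some $d$ candidates of types 1 and 2 satisfy assumption 2 of Lemma 4.*
3. *Any $j\le d-2$ candidates have Gram determinant at least $C^{-j}$.*
4. *Any $j$ candidates satisfy*
$$\Big|\sum x_i\Big|^2\le Cj\,(1+jt^2/d). \tag{5}$$

*Proof.* Under $\mu(\cdot\mid Q_k)$, the direction of $z$ is uniform in $E$ and independent of its length. The component of $x$ in $E^\perp$ has squared length $O(t^2/d)$, so $\sqrt d/2\le|z|\le\sqrt d$. For every unit $h=(h_0,h')\in\mathbb R\times E$ and every $\delta>0$, we claim
$$\mathbb E_{P_k}\langle h,\hat z\rangle^2\le C,\qquad P_k(|\langle h,\hat z\rangle|\le\delta)\le C\delta. \tag{6}$$
It suffices to check this under $\mu(\cdot\mid Q_k)$, where the first bound is immediate. If $|h'|\ge1/2$, then $\langle h',z\rangle$ has bounded density. Otherwise $|h_0|\ge1/2$. In that case we use that a symmetric unimodal law has density at most $2$ at distance $1/4$ or more from the origin.

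*Item 1.* The least singular value is at least $d^{-1/2}$ times the smallest distance from one of the vectors to the span of the others. By (6), the failure probability is at most $Cm2^m\kappa\sqrt d$. This is $o(1)$ when $K$ is large in terms of $L$.

*Item 2.* Draw $(X,Y)$ from the equal mixture of types 1 and 2, and put $U=Y\langle h,\hat z(X)\rangle$. Lemma 5 gives $\mathbb EU=o(1)$, uniformly in unit $h$. By (6), $\mathbb E|U|\ge c$ and $\mathbb EU^2\le C$. So the negative part of $U$ has mean at least $c$, and Cauchy–Schwarz gives $\Pr(U<0)\ge c$. These constants do not depend on $L$ or $K$.

Halfspaces of $E$ have VC dimension $d-1$. For $L$ large, the $\varepsilon$-net theorem [19] shows that w.h.p., for $k=1,2$, every halfspace of $P_k$-mass at least $c$ contains a candidate of type $k$. Then every $h\neq0$ has $y_i\langle h,\hat z(x_i)\rangle<0$ for some candidate of type 1 or 2. So $0$ lies in the convex hull of their vectors $y_i\hat z(x_i)$. By Carathéodory's theorem, at most $d$ of them suffice. By item 1, exactly $d$ are needed.

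*Item 3.* We use a standard small-ball bound. The projection of a uniform unit vector of $\mathbb R^{d-2}$ onto an $l$-dimensional subspace has length at most $w\sqrt{l/(d-2)}$ with probability at most $(\sqrt e\,w)^l$.

Projecting onto $E$ can only decrease a Gram determinant. So the determinant is at least $4^{-j}\prod_{i\le j}\delta_i^2$, where $\delta_i$ is the distance from the $i$th direction $z/|z|$ to the span of the previous ones.

For $i\le d/2$, the small-ball bound gives $\Pr(\delta_i\le\delta)\le(C\delta)^{d/3}$. For a small constant $\delta$, a union bound over at most $m2^m$ choices handles all $j\le d/2$. For larger $j$, the same bound gives
$$\mathbb E\big[\delta_i^{-1/2}\mid\text{previous points}\big]\le C\Big(\frac{d}{d-1-i}\Big)^{1/4}.$$
Hence $\mathbb E\prod_i\delta_i^{-1/2}\le C^d$. Markov's inequality and a union bound over $2^m$ subsets finish this case.

*Item 4.* A sum of $j$ independent, rotation-invariant vectors of length at most $1$ in $E$ is subgaussian with variance proxy $O(j/d)$. By a net argument, its squared length exceeds $Cj(1+w/d)$ with probability at most $e^{-w}$. Take $w=3j\log n$. The union bound over subsets and the density bound together cost $(2m/\varepsilon)^j\le n^j$. Now add the components in $E^\perp$ and use (2). ∎

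### A.4 Two probabilistic lemmas

A link needs some regions to be occupied and others to be empty. The first lemma, a coordinatewise shifting argument, separates these demands.

Let $\Omega$ be a finite set of cells with independent Poisson counts of means $\nu_\omega\le1/4$. A *pattern* is a pair $(R,V)$ of disjoint subsets of $\Omega$. It *occurs* if each cell of $R$ has exactly one point and each cell of $V$ is empty.

**Lemma 7 (Decoupling).** *Let $G,B\subseteq\Omega$ be independent random sets. They contain each cell $\omega$ independently, with probabilities $\nu_\omega/2$ and $(1-e^{-4\nu_\omega})/2$ respectively. For every family $\mathcal F$ of patterns,*
$$\Pr(\text{some pattern of }\mathcal F\text{ occurs})\ge\Pr\big(\exists(R,V)\in\mathcal F:\ R\subseteq G,\ V\cap B=\emptyset\big).$$

*Proof.* Replace the first model by the second, one cell at a time. With all other cells fixed, success is either certain, impossible, or equivalent to one of three events: the cell meets the demand for $R$, it meets the demand for $V$, or it meets at least one of them.

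Put $\nu=\nu_\omega$ and $\nu'=(1-e^{-4\nu})/2\ge\nu$. None of the three probabilities increases, because
$$\nu e^{-\nu}\ge\nu/2,\qquad e^{-\nu}\ge1-\nu',\qquad\Pr(\mathrm{Poi}(\nu)\ge2)\le\nu^2/2\le(1-\nu/2)\nu'. \qquad∎$$

The second lemma is the argument of Park and Pham [15], with a separate bound at each scale.

**Lemma 8 (Spread).** *Let $W$ contain each element $i$ of a finite set independently with probability $p_i$. Let $\ell$ be a power of two and put $\ell_r=\ell2^{-r}$. Let $\pi$ be a measure of total mass at least $1/2$ on sets $A$ of size at most $\ell$. Suppose that for $1\le r\le\log_2\ell+1$ there are $\theta_r\le1$ with*
$$\pi(A\supseteq J)\le\Big(\frac{\theta_r}{8r^2}\Big)^{|J|}\prod_{i\in J}p_i\qquad\text{whenever }\ell_r<|J|\le2\ell_r.$$
*Then $W$ contains a member of the support of $\pi$ with probability at least $1-2\sum_r\theta_r^{\ell_r}$.*

*Proof.* Let $W_r$ be independent random sets with inclusion probabilities $p_i/(2r^2)$. Their union can be coupled to lie inside $W$. Let $\mathcal H_0$ be the support of $\pi$.

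For each $A\in\mathcal H_{r-1}$, choose a smallest set of the form $A'\setminus W_r$ with $A'\in\mathcal H_{r-1}$ and $A'\subseteq A\cup W_r$. Call it the fragment of $A$; it is a subset of $A$. Put the fragments of size greater than $\ell_r$ into $\mathcal U_r$, and the others into $\mathcal H_r$. We claim that, given $\mathcal H_{r-1}$,
$$\mathbb E\sum_{J\in\mathcal U_r}\prod_{i\in J}\frac{p_i}{2r^2}\le4^{\ell_r}. \tag{7}$$

Consider a value $w$ of $W_r$ and a fragment $J$ that it produces, and put $Z=w\cup J$. This pair contributes at most $\Pr(W_r=Z)$ to the left side. Fix a member $A_Z\subseteq Z$ of $\mathcal H_{r-1}$ that depends only on $Z$. Then $A_Z\setminus w\subseteq J$, and minimality forces equality. So $J\subseteq A_Z$. Each $Z$ thus arises from at most $2^{2\ell_r}$ pairs, which proves (7).

The hypothesis and (7) give $\mathbb E\sum_{J\in\mathcal U_r}\pi(A\supseteq J)\le\theta_r^{\ell_r}$. In the last round $\ell_r=1/2$, so the final family is either $\{\emptyset\}$ or empty. In the first case, $\bigcup_rW_r$ contains a member of $\mathcal H_0$. In the second case, every member of $\mathcal H_0$ contains a member of some $\mathcal U_r$, so $\sum_r\sum_{J\in\mathcal U_r}\pi(A\supseteq J)\ge1/2$. Markov's inequality completes the proof. ∎

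### A.5 Proof of Proposition 3

**Step 1: cells and patterns.** Let $M=\lfloor(c_0t)^d\rfloor$. Give each Poisson point an independent uniform mark in $\mathbb Z_M$. We will show that, for each fixed $k\in\mathbb Z_M$, w.h.p. there is a link whose marks sum to $k$.

Partition $S$ into finitely many pieces of very small diameter. A cell $\omega$ is a triple consisting of a piece, a label and a mark. Let $\nu_\omega$ be its intensity, and let $x_\omega$ be a fixed point of its piece.

Independently of the Poisson process, draw $(u,v)$ and the candidates. Call the outcome *valid* if $(u,v)$ is good and the conclusions of Lemma 6 hold. For a valid outcome, select the $d$ points from item 2 by a fixed rule, and add the candidates of types 3 and 4. Give these $d+2$ points uniform marks conditioned to sum to $k$. Let $R$ be their set of cells, and put
$$V=\{\omega\notin R:\ b(x_\omega)\le2/d\}.$$
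Let $\mathcal F_k$ be the family of all patterns $(R,V)$ that arise in this way.

We take the pieces small enough that $\nu_\omega\le1/4$ and that, for every valid outcome, moving points within their pieces:

- changes $a$ and $b$ by at most $\eta$;
- changes each $\hat z$ by at most $\kappa/(2\sqrt d)$;
- preserves items 3 and 4 of Lemma 6, with a larger $C$.

The selected points then lie in distinct pieces. Along a straight-line motion of their vectors $\hat z$, the least singular values stay at least $\kappa/2$. So no coefficient of the base dependency passes through zero. Consequently, whenever a pattern of $\mathcal F_k$ occurs, the Poisson points in $R$ satisfy Lemma 4.

**Step 2: a monotone problem.** Apply Lemma 7. To generate $B$, first let $B'$ be the set of cells hit by an auxiliary Poisson process of four times the original intensity. Then delete each cell of $B'$ with probability $1/2$.

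W.h.p., $|B'|\le5n$ and the points $x_\omega$ of every subset of $B'$ satisfy (5). The latter follows as in item 4 of Lemma 6, since the auxiliary features are uniform on $S$. Fix such a $B'$.

Consider the disjoint union $\Omega\sqcup B'$. Put $p_\omega=\nu_\omega/2$ on the first part and $p_\omega=1/2$ on the second. Let $W$ consist of $G$ in the first part and the deleted cells in the second. It suffices to show that $W$ contains one of the sets
$$A=R\sqcup(V\cap B').$$

The expected number of cells of $B'$ with $b(x_\omega)\le2/d$ is at most $5n\bar\Phi(t-2/d)\le6\alpha d$. Let $\pi$ be the law of $A$, restricted to valid outcomes with $|V\cap B'|\le24\alpha d$. Its mass is at least $3/4-o(1)$. Our choice of $\alpha$ will ensure $|A|\le2d$. Let $\ell$ be the power of two in $[2d,4d)$.

**Step 3: the spread bound.** Let $J=J_1\sqcup J_2$, with $J_1\subseteq\Omega$ and $J_2\subseteq B'$. Write $j_1,j_2$ for their sizes and $j=j_1+j_2\ge1$. We may assume $\pi(A\supseteq J)>0$. Then the points of $J_1$ satisfy the Gram bounds of Lemma 6. By the triangle inequality, the vector $\Sigma=\sum_{\omega\in J}x_\omega$ satisfies (5).

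Condition on a good pair $(u,v)$. By Lemma 5 and (3), the expected number of candidates with the piece and label of $\omega$ is at most
$$m\cdot\frac{M\nu_\omega/n}{\varepsilon\min_iq_i/2}\le\frac{CMp_\omega}{\alpha t\eta^2}.$$
The candidates are independent. The marks of any $d+1$ selected points are independent and uniform. So for $j_1\le d+1$,
$$\Pr(\text{valid},\ J_1\subseteq R\mid u,v)\le\prod_{\omega\in J_1}\frac{Cp_\omega}{\alpha t\eta^2}. \tag{8}$$
For $j_1=d+2$, the same bound holds with an extra factor $M$.

The event $J\subseteq A$ also imposes two conditions on $(u,v)$:

- (a) for each $\omega\in J_1$, the pair $(a(x_\omega),b(x_\omega))$ lies in a fixed union of four squares, of total area at most $64\eta^2$;
- (b) $\langle u,\Sigma\rangle\ge jt/2$.

Suppose first that $j_1\le d-2$. The Gaussian vector in (a) has density at most the reciprocal of the Gram determinant. So (a) has probability at most $(C\eta^2)^{j_1}$, and this remains true if the mean of $u$ is shifted.

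Bound the indicator of (b) by $\exp(\vartheta(\langle u,\Sigma\rangle-jt/2))$, with $\vartheta=jt/(2|\Sigma|^2)$. The exponential factor shifts the mean of $u$, and we obtain
$$\Pr(\text{(a) and (b)})\le(C\eta^2)^{j_1}\exp\Big(-\frac{j^2t^2}{8|\Sigma|^2}\Big).$$
Combining this with (5) and (8) gives
$$\pi(A\supseteq J)\le\Big(\frac C{\alpha t}\Big)^{j_1}2^{j_2}\,e^{-c_1j\min(t^2,\,d/j)}\prod_{\omega\in J}p_\omega, \tag{9}$$
where $c_1>0$ does not depend on $\alpha$.

If $j_1>d-2$, we use (a) for only $d-2$ of the cells and ignore (b). At most four cells are left out, so
$$\pi(A\supseteq J)\le\Big(\frac C{\alpha t}\Big)^{j_1}2^{j_2}\,\eta^{-8}M\prod_{\omega\in J}p_\omega. \tag{10}$$

**Step 4: the constants.** Choose $r_0\ge4$ such that $16r^2e^{-c_12^{r-3}}\le2^{-r}$ for all $r>r_0$. Set $\alpha=2^{-r_0}/24$. Since $t\to\infty$, we have $C/(\alpha t)=o(1)$. Consider a set $J$ with $\ell_r<j\le2\ell_r$.

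*Case $r>r_0$.* Here $j\le d/4$ and $d/j\ge2^{r-3}$. By (9), the hypothesis of Lemma 8 holds with
$$\theta_r=16r^2e^{-c_1\min(t^2,\,2^{r-3})}\le\max(2^{-r},d^{-c}).$$
The last inequality uses (2) and $r=O(\log d)$.

*Case $r\le r_0$.* Here $j>48\alpha d\ge2j_2$, so $j_1\ge j/2$. If $j_1\le d-2$, the coefficient in (9) is at most $(4C/(\alpha t))^{j/2}$, which is below $(16r_0^2)^{-j}$. If $j_1>d-2$, the coefficient in (10) is at most
$$\Big(\frac C{\alpha t}\Big)^{d-1}2^d\,e^{72Kd}\,(c_0t)^d.$$
For a small enough constant $c_0$, this is at most $(16r_0^2)^{-2d}\le(16r_0^2)^{-j}$. So in this case we may take $\theta_r=1/2$.

There are $O(\log d)$ scales. If $2^r\le\sqrt d$, then $\theta_r\le1/2$ and $\ell_r\ge\sqrt d$. Otherwise $\theta_r\le d^{-c}$ and $\ell_r\ge1/2$. Hence $\sum_r\theta_r^{\ell_r}=o(1)$. By Lemmas 7 and 8, some pattern of $\mathcal F_k$ occurs w.h.p., uniformly in $k$.

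**Step 5: counting.** By Markov's inequality, w.h.p. this happens for at least $M/2$ values of $k$. Different mark sums give different links. W.h.p. the process has at most $2n$ points. Each link then shares $d$ or more points with at most $(d+2)^2(2n)^2$ links, itself included. By Lemma 4, a greedy choice gives at least
$$\frac{M}{8(d+2)^2n^2}\ge(c\log n)^{d/2}$$
pairwise independent links. The inequality uses (2) and $\log n=o(d)$. ∎

### A.6 Proof of Theorem 1

**Part 1.** We first extract balanced classes. Consider measurable weights $\varphi(X,Y)\in[0,1]$ that vanish when $Y=0$. They form a weakly compact convex set, so the minimax theorem gives
$$\max\big\{\mathbb E\varphi:\ \mathbb E[\varphi\,Y(1,X)]=0\big\}=\inf_{h\text{ affine}}\mathbb E\big[\mathbf 1_{Y\ne0}\,(1-Yh(X))_+\big]\ge\operatorname{opt}(P)\ge\varepsilon.$$
Fix a maximizer $\varphi$.

Take an infinite i.i.d. sequence from $P$. Let $\mathcal P_1$ be its first $\mathrm{Poi}(n/2)$ terms and $\mathcal P_2$ its next $\mathrm{Poi}(3n/2)$ terms. Add an independent Poisson process $\mathcal P_3$ of intensity $2n(\Lambda\mu-P_X)$, where $P_X$ is the feature law. Let each point of $\mathcal P_1$ keep its label with probability $\varphi$, and give label $0$ to all other points.

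The result is a Poisson process of intensity $2\Lambda nP_0$, where $P_0$ has feature marginal $\mu$ and satisfies (1) with $\varepsilon/(8\Lambda)$ in place of $\varepsilon$. Proposition 3 provides $(c\log n)^{d/2}$ pairwise independent links. All their vertices lie in $\mathcal P_1$ and carry their original labels. W.h.p. the first $n$ terms contain $\mathcal P_1$ and are contained in $\mathcal P_1\cup\mathcal P_2$. Lemma 2 proves part 1.

**Part 2.** By the same coupling, the features w.h.p. form a subset of $O(n)$ independent uniform points. We use two results on the matrix with these points as columns. First, with probability $1-e^{-\Omega(d)}$, its restricted isometry constant of order $2k$ is below $\sqrt2-1$, for $k=\lfloor cd/\log n\rfloor$ [20, Theorem 5.65]. Second, under this condition, any $k$ coordinates of a nonzero kernel vector carry less than half of its $\ell_1$-norm [21].

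A set that is not a face contains the positive support of some affine dependency, and that support carries exactly half of the $\ell_1$-norm. So every set of at most $k$ points is a face. Thus $\mathcal K_+$ contains the full $(k-1)$-skeleton on its vertices, and its reduced homology vanishes in degrees up to $k-2$. If at most $d$ points are retained, they are separable and Lemma 1 applies.

**Part 3.** For $\log n\ll d\ll n$, the convex hull of $n$ uniform points has $[(4\pi+o(1))\log(n/d)]^{(d-1)/2}$ facets in expectation [11, Theorem 11]. For labels in $\{\pm1\}$, the total Betti number is at most the number of faces, hence at most $2^d$ times the number of facets. Since $16\pi<60$, Markov's inequality gives the bound. This argument covers labelings that discard no points, and part 3 is claimed only for those; it is not used elsewhere. ∎

## B Proofs of Uniformity, Purity and Abundancy

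### B.1 Proof of Theorem 2

Let $c$ be the constant of Theorem 1 for $\varepsilon/4$. Let $\mathcal E$ be the event that a labeled batch of size $n$ has $\operatorname{opt}\ge\varepsilon/2$ and $\beta<(c\log n)^{d/2}$. For every law $P'$ with feature marginal $P_X$,
$$(P')^{\otimes n}(\mathcal E)=o(1), \tag{11}$$
uniformly in $P'$. If $\operatorname{opt}(P')\ge\varepsilon/4$, this is Theorem 1(1). Otherwise, apply Hoeffding's inequality to one affine function of error below $\varepsilon/4$.

Call a labeling *bad* if it violates the conclusion of Theorem 2. Given the features, choose the lexicographically first bad labeling if one exists, and the zero labeling otherwise. Permute the labeled points uniformly at random. This gives an exchangeable sequence $Z_i=(X_i,Y_i)$ whose features are i.i.d.

Suppose a bad labeling exists. By the VC inequality for halfspaces and $n/d\to\infty$, a random batch has $\operatorname{opt}\ge\varepsilon/2$ with probability $1-o(1)$. Sampling without replacement makes no difference here, since $n^2/N\to0$. Hence any block of $n$ consecutive terms satisfies
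$$\Pr(\mathcal E)\ge(\delta-o(1))\Pr(\text{a bad labeling exists}). \tag{12}$$
It remains to show that such a block is within $o(1)$, in total variation, of a mixture of the laws in (11).

Let $\varrho$ be the product of $P_X$ with the uniform law on the three labels. Put
$$e_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{j+1}\mid Z_{\le j})\,\big\|\,\varrho\big).$$
By exchangeability and convexity, $e_j$ is nondecreasing. The chain rule gives $\sum_{j<N}e_j\le N\log3$. So $e_j\le2\log3$ for $j\le N/2$. By pigeonhole over the multiples of $n$, there is $j\le n^{5/2}$ with $e_{j+n}-e_j=O(n^{-3/2})$.

Let $\nu=\mathrm{Law}(Z_{j+1}\mid Z_{\le j})$. The chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_{j+1},\dots,Z_{j+n}\mid Z_{\le j})\,\big\|\,\nu^{\otimes n}\big)=\sum_{i=0}^{n-1}(e_{j+i}-e_j)=O(n^{-1/2}).$$

We now correct the feature marginal $\nu_X$. Since the features are independent,
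$$\mathbb E\,\mathrm{KL}(\nu_X\|P_X)=I(X_{j+1};Z_{\le j})\le\frac{I(X_{>j};Z_{\le j})}{N-j}\le\frac{j\log3}{N-j}.$$
Let $P'$ have feature marginal $P_X$ and the same conditional label law as $\nu$. Then
$$\mathbb E\,\mathrm{KL}\big(\nu^{\otimes n}\,\big\|\,(P')^{\otimes n}\big)=O(nj/N)=O(n^{-1/2}).$$
Two applications of Pinsker's inequality, together with (11), give $\Pr(\mathcal E)=o(1)$ for the block $Z_{j+1},\dots,Z_{j+n}$. By (12), a bad labeling exists with probability $o(1)$. ∎

### B.2 Proof of Theorem 3

Put $\varepsilon'=(1-2\tau)\varepsilon/8$. By Lemma 1, every set $G_h$ is simple. So $|\mathcal C|\ge\max_h|G_h|$.

Give label $0$ to the points outside $\mathcal C$, and apply Theorem 2 with $\varepsilon'$ and $\delta=1/4$. Since $\mathcal C$ is simple, w.h.p. there is an affine $h$ with $|\mathcal C\setminus G_h|\le\varepsilon'N$. It follows that
$$|G_h\setminus\mathcal C|\le\varepsilon'N,\qquad|G_h|\ge\max_{h'}|G_{h'}|-\varepsilon'N.$$
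Because $N/d\to\infty$, the VC inequality gives $P(Yh(X)\le0)\le\operatorname{opt}(P)+\varepsilon'+o(1)$. This proves part 1.

For part 2, let $h^*$ define the clean labels, so that $G_{h^*}$ is the set of clean samples. The noise bound gives
$$P(Yh(X)\le0)-P(Yh^*(X)\le0)\ge(1-2\tau)\,P_X(\operatorname{sign}h\ne\operatorname{sign}h^*).$$
Another application of the VC inequality gives $|G_h\triangle G_{h^*}|\le\big(\varepsilon'/(1-2\tau)+o(1)\big)N$. Therefore $|\mathcal C\,\triangle\,G_{h^*}|\le\varepsilon N$. ∎
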